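# Learning by Experimentation in Generic Finite Supermodular Games

Claude

*Autonomous unpublished manuscript*

Milgrom and Roberts (1991) studied players who experiment ever more rarely and otherwise choose the strategy whose experiments have paid best. Their theory yields convergence in a supermodular game when the equilibrium is unique. We dispense with uniqueness. In every finite game that is strictly supermodular and has unique best replies to pure profiles, the choices made between experiments almost surely settle at a strict Nash equilibrium. We assume that payoffs are read with independent smooth errors (for example, normal errors of any positive variance) and that the players' relative speeds of learning have finite positive limits. Some restriction on speeds is necessary. In the same games, fictitious play with exactly known payoffs settles almost surely if the players experiment at any common rate that vanishes but is not summable. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

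Economists often turn to strategic complementarities in order to explain why a market or an organization has several equilibria. Yet this is the case in which the general theory of adaptive learning says least. Milgrom and Roberts (1990, 1991) showed that adaptive play in a supermodular game is eventually confined between the least and greatest equilibria. If these coincide, play converges. If they are the two extreme profiles, as in many models of search or technology adoption, the bounds exclude nothing. The theory leaves open whether the players ever coordinate on an equilibrium at all.

Later work has answered this question for particular processes. For Brown's (1951) fictitious play, Krishna (1992), Hahn (1999), and Berger (2007, 2008) obtained convergence results for two-player games with diminishing returns or with restrictions on the number of strategies. Hofbauer and Sandholm (2002) and Benaïm and Faure (2012) treated stochastic fictitious play, in which players observe one another and use a fixed smooth approximation to the best reply. Benaïm and Faure's theorem is the closest to ours. In strictly supermodular games with totally ordered strategies, the limit set is almost surely an ordered arc of *perturbed* equilibria, and it is a point when the choice function is analytic.

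Other processes reach equilibrium by means of bounded recall and sampling (Young, 1993), or by holding behavior fixed during long test phases (Germano and Lugosi, 2007; Marden *et al.*, 2009). Bervoets *et al.* (2020) study a payoff-based gradient process for continuous strategies.

We return to the simple learner in Section 2 of Milgrom and Roberts (1991), whose experiments follow Fudenberg and Kreps (1988). This player knows neither the game nor what anyone else has done. It occasionally tries a strategy at random, averages the results, and otherwise maximizes. We add an arbitrarily small error to its payoff readings and require the players' relative speeds of learning to have finite positive limits. Theorem 4 then gives almost sure convergence to an exact, strict Nash equilibrium in all finite supermodular games outside an explicit finite union of hyperplanes. There may be any number of players and equilibria, strategies may be multidimensional, and the players' experimentation rates may fall like different powers of time. Theorem 5 gives convergence in the same games for fictitious play with rare experiments at a common rate, with no payoff errors.

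The usual route to such a theorem combines the instability of cycles in cooperative systems (Hirsch, 1985) with the tendency of noise to leave unstable sets (Pemantle, 1990). Three difficulties arise here. Exact maximization is discontinuous, so the smooth invariant manifolds used in that argument are unavailable. The process is not monotone, since a rise in competitors' play may happen to be recorded only for a low strategy. Finally, one player's sampling error may be of larger order than another's.

We instead compare the process with a slightly more optimistic copy of itself, whose probability law is at bounded relative entropy from the original. If play never settles, the difference between the two grows until their long-run averages differ. This is impossible if the copy branches off so late that the long-run average is already almost determined. The comparison with time translates is a form of the sliding method (Berestycki and Nirenberg, 1991). The use of a small shift of many independent variables is familiar from lower bounds on fluctuations (Chatterjee, 2019).

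Section 1 contains the deterministic theory, which does not refer to a particular algorithm. Section 2 states the convergence theorems, and Section 3 gives examples.

## 1. Formulation and Deterministic Theorems

There are finitely many players, at least two. Player $n$ has a finite lattice $S_n$ of at least two strategies and a payoff function $\pi_n$. Profiles are ordered coordinatewise. We assume throughout:

**(A1)** If $a<b$ in $S_n$, then $\pi_n(b,z)-\pi_n(a,z)$ is strictly increasing in $z\in S_{-n}$.

**(A2)** If $a,b\in S_n$ are incomparable, then $\pi_n(a\vee b,z)+\pi_n(a\wedge b,z)>\pi_n(a,z)+\pi_n(b,z)$ for all $z$.

**(A3)** Each player has a unique best reply to each pure profile of the others.

Let $r_n(a)$ be the number of elements of $S_n$ that are $\le a$. For a full or partial profile $z$, let $r(z)=\sum_l r_l(z_l)$. The supermodular games on given lattices form a polyhedral cone. Its interior contains the game $\pi_n(x)=3^{r_n(x_n)}+r_n(x_n)r(x_{-n})$, and within the cone (A1)–(A3) fail only on finitely many hyperplanes.

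We use the maximum norm and put $B=1+\max_n\|\pi_n\|$. The *margin* of $f:S_n\to\mathbf R$ is
$$\operatorname{mar}(f)=\min_{a<b}\,[f(b)-f(a)].$$
The first lemma is standard (Topkis, 1978).

**LEMMA 1.** *Let $a$ maximize a supermodular function $Q$ on $S_n$, and let $\hat a$ maximize $\hat Q$. If $\operatorname{mar}(\hat Q-Q)>0$, then $a\le\hat a$. The same holds if $\operatorname{mar}(\hat Q-Q)\ge0$ and $\hat Q$ has only one maximizer.*

*Proof.* Otherwise $a\vee\hat a>\hat a$, and $Q(a\vee\hat a)-Q(\hat a)\ge Q(a)-Q(a\wedge\hat a)\ge0$. Adding the increment of $\hat Q-Q$ contradicts the choice of $\hat a$. ∎

In this section time $u$ is continuous. Fix speeds $\beta_n>0$, and put $\beta_-=\frac12\min\beta_n$ and $\beta_+=2\max\beta_n$. An *environment* consists of step functions $\beta_n(u)$ and $\pi_n^u$. It is *$\omega$-stationary* if these stay within $\omega$ of $\beta_n$ and $\pi_n$. We always take $\omega\le1$ so small that $\beta_-\le\beta_n(u)\le\beta_+$ and, for a fixed $\kappa\in(0,1]$,
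$$[\pi_n^u(b,\hat z)-\pi_n^u(a,\hat z)]-[\pi_n^u(b,z)-\pi_n^u(a,z)]\ge\kappa\,[r(\hat z)-r(z)] \tag{1}$$
whenever $a<b$ and $z\le\hat z$. This is possible by (A1), and (1) then holds for $\pi$ as well.

**DEFINITIONS.** A *path* is a right-continuous step function $x(u)$ of profiles, together with *scores* $Q_n(u):S_n\to\mathbf R$ such that $x_n(u)$ maximizes $Q_n(u)$. Player $n$ is *$\eta$-accurate* on an interval if $\|Q_n-q_n\|\le\eta$ there for some solution of
$$\dot q_n=\beta_n(u)\,[\pi_n^u(\cdot,x_{-n}(u))-q_n],\qquad\|q_n\|\le B. \tag{2}$$
A path on a half-line is *consistent with payoff averaging* if $\beta_n(u)\to\beta_n$, $\pi^u\to\pi$, and $\|Q_n-q_n\|\to0$ for solutions $q_n$ of (2).

Let $\Delta>0$ be the least advantage of a best reply to a pure profile over another reply. Fix $R_0$ and $0<c_0<R_0/3$ such that
$$2Be^{-\beta_-R_0/3}+2B\beta_+c_0<\Delta/5.$$

**DEFINITION.** A path is *restless* on an interval if, for every player $n$, every $z\in S_{-n}$, and every subinterval of length $R_0$, we have $x_{-n}\ne z$ on a part of that subinterval of measure greater than $c_0$.

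**LEMMA 2.** *A path consistent with payoff averaging is either eventually constant at a strict Nash equilibrium or restless from some time on.*

*Proof.* Consider times so late that $\|\pi^u-\pi\|$ and every $\|Q_n-q_n\|$ are below $\Delta/10$. Suppose $x_{-n}=z$ on an interval of length $R_0$, apart from measure at most $c_0$. By (2), $q_n$ is within $3\Delta/10$ of $\pi_n(\cdot,z)$ on the last two thirds of the interval. There $n$ plays its best reply to $z$. Call the resulting profile $x^*$.

By the same argument, on the last third every $q_l$ is within $3\Delta/10$ of $\pi_l(\cdot,x^*_{-l})$, and every $l$ plays its best reply to $x^*_{-l}$. Since $x^*$ occurs in the last third, it is a strict equilibrium. It is played as long as these distances are below $4\Delta/10$, and while it is played they cannot rise above $3\Delta/10$. So it is played forever. ∎

The next theorem says that restless play magnifies an ordered disturbance by any desired factor. It is essential that $\omega$ does not depend on the size $m$ of the disturbance. For this reason we shall need no rate of convergence for the environment.

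**THEOREM 3.** *There is an $R$ with the following property. For every $\Lambda>0$ there are $L\ge R+2$ and $\omega,m_0,c_1\in(0,1]$ such that the following holds for $0<m\le m_0$. Let $x\le\hat x$ be paths on $[0,L]$ in the same $\omega$-stationary environment. Suppose that $x$ is restless and has supermodular scores. Suppose also that each player $n$ for whom $x_n$ is not constant is $c_1m$-accurate on both paths and satisfies*
$$\operatorname{mar}(\hat Q_n(0)-Q_n(0))\ge m.$$
*Then, for every $n$, $\hat x_{-n}\ne x_{-n}$ on a subset of $[L-R-1,L-1]$ of measure at least $\Lambda m$.*

*Proof.* Put $D=\sum_n|S_n|$ and
$$R=(D+1)R_0+2,\qquad \bar h=\min\{1,c_0/D\},\qquad w_0=e^{-\beta_+R},$$
$$\lambda=\kappa\beta_-w_0/8,\qquad C_0=4B\beta_+,\qquad\rho=\min\{1,2\lambda/C_0\}.$$
Write $\eta=c_1m$, and call $n$ *active* if $x_n$ is not constant. For active $n$ and $a<b$ in $S_n$, let $g(u)=q_n(u)(b)-q_n(u)(a)$, define $\hat g$ likewise, and set
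$$F_\delta(u)=\hat g(u)-g(u+\delta).$$
Note that $|\dot g|\le C_0$. Say that $\hat x$ has *lead $h$ at $u$* if $F_\delta(u)\ge\lambda h$ for all active $n$, all $a<b$, and all $|\delta|\le h$.

*Claim.* Let $\omega$ be sufficiently small, independently of $h$ and $L$. Suppose $\hat x$ has lead $h\le\bar h/2$ at $u_0\in[1,L-R-1]$, and $8\eta<w_0\lambda h$. Then:

(i) $\hat x(u)\ge x(u+\delta)$ for $u\in[u_0,u_0+R]$ and $|\delta|\le h$.

(ii) For every $n$ and $|\delta|\le h$, we have $\hat x_{-n}(u)\ne x_{-n}(u+\delta)$ on a subset of $[u_0,u_0+R]$ of measure at least $h$.

(iii) The path $\hat x$ has lead $(1+\rho)h$ at $u_0+R$.

To prove (i), fix $\delta$ and suppose the inequality holds on $[u_0,u)$. Fix an active $n$ and $a<b$. Write $z=x_{-n}$, $\hat z=\hat x_{-n}$, and
$$f(z)=\beta_n[\pi_n(b,z)-\pi_n(a,z)],$$
$$e(v,z)=\beta_n(v)[\pi_n^v(b,z)-\pi_n^v(a,z)]-f(z),$$
$$\xi(v)=e(v,z(v))-(\beta_n(v)-\beta_n)g(v).$$
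Both $e$ and $\xi$ are $O(\omega)$. Equation (2) gives
$$\begin{aligned}\dot F_\delta(v)+\beta_n(v)F_\delta(v)={}&[f(\hat z(v))-f(z(v+\delta))]+[e(v,\hat z(v))-e(v,z(v))]\\&+[\xi(v)-\xi(v+\delta)]-(\beta_n(v)-\beta_n)[g(v+\delta)-g(v)].\end{aligned}$$
Integrate over $[u_0,u]$ against the weight $w(v)=\exp(-\int_v^u\beta_n(s)\,ds)\in[w_0,1]$, and let
$$I(u)=\int_{u_0}^u[r(\hat z(v))-r(z(v+\delta))]\,dv\ge0.$$
By (1), the first term contributes at least $8\lambda I(u)$. The second vanishes unless $\hat z(v)\ne z(v)$. Because $z\le\hat z$, these times have measure at most
$$\int_{u_0}^u[r(\hat z(v))-r(z(v))]\,dv=I(u)+O(h).$$
The third term contributes $O(\omega h)$: extend $w$ by zero, move the shift onto $w$, and note that $w$ has total variation at most 2. The fourth is also $O(\omega h)$. Thus
$$F_\delta(u)\ge w_0\lambda h+8\lambda I(u)-C\omega(I(u)+h),$$
with $C$ independent of $h$ and $L$. For small $\omega$,
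$$F_\delta(u)\ge w_0\lambda h/2+4\lambda I(u)>4\eta. \tag{3}$$
By continuity, $F_\delta>4\eta$ a little beyond $u$ for all active $n$ and all $a<b$. There $\operatorname{mar}(\hat Q_n(v)-Q_n(v+\delta))>0$, so Lemma 1 extends the inequality for active players. For the others, $x_n(v+\delta)=x_n(v)\le\hat x_n(v)$. This proves (i), and (3) holds on the whole interval.

For (ii), consider the indicators $\mathbf 1\{x_l\ge a\}$ with $l\ne n$ and $a\in S_l$. There are at most $D$ of them, and they determine $x_{-n}$. Split $[u_0+1,u_0+R-1]$ into $D+1$ blocks of length $R_0$. By restlessness, in each block some indicator takes each of its two values on measure greater than $c_0/D$. One indicator $\chi$ does so in two different blocks.

Suppose $\delta\ge0$. Start from a time in the earlier block at which $\chi=1$. The subsequent runs of zeros, through the end of the later block, have total length greater than $h$. Hence the times $v$ in these runs that are less than $h$ after the start of their run have measure at least $h$. For each such $v$, we have $\chi=1$ somewhere in $[v-h,v]$. By (i), the indicator equals 1 at the profile $\hat x(v-\delta)$, whereas it equals 0 at $x(v)$. For $\delta\le0$, argue backward from a time in the later block. This proves (ii).

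By (ii), $I(u_0+R)\ge h$, so (3) gives $F_\delta(u_0+R)\ge4\lambda h$ for $|\delta|\le h$. For $|\delta|\le(1+\rho)h$, it follows that
$$F_\delta(u_0+R)\ge4\lambda h-C_0\rho h\ge\lambda(1+\rho)h.$$
This proves the claim.

If $c_1\le1/8$, then $F_0(0)\ge m/2$. By (1), (2), and $x\le\hat x$, we get $F_0(1)\ge w_0m/2$. So $\hat x$ has lead $h_0=w_0m/(2C_0+2\lambda)$ at time 1. Choose an integer $\ell\ge1$ with $(1+\rho)^{\ell-1}h_0\ge\Lambda m$, and put $L=\ell R+2$. Choose $c_1$ so that $8c_1m<w_0\lambda h_0$. Neither choice depends on $m$. Finally choose $m_0$ so that $(1+\rho)^{\ell-1}h_0\le\bar h/2$ for $m\le m_0$. Apply the claim $\ell$ times, and use (ii) with $\delta=0$ the last time. ∎

## 2. Learning from Experiments

Now let play occur at dates $t=1,2,\ldots$. Player $n$ has an *intended* strategy $x_n(t)$ and an actual strategy $y_n(t)$. A *reading* of strategy $a$ is the number
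$$\pi_n(a,y_{-n}(t))+\zeta_{nt}(a).$$
We allow any mixture of two kinds of players.

An *experimenter*, with probability $\varepsilon_{nt}>0$, plays a uniformly drawn strategy and records a reading of it. Otherwise it plays $x_n(t)$ and records nothing. We assume $\varepsilon_{nt}\to0$ and $\sum_t\varepsilon_{nt}=\infty$. An *observer* always plays $x_n(t)$ and records a reading of each of its strategies at every date.

All experimentation draws and errors are independent. The errors of player $n$ have mean zero, finite variance, and a density $\phi_n$ satisfying, for some constant $C$,

**(N)** $\displaystyle\int\phi_n(v-s)\log\frac{\phi_n(v-s)}{\phi_n(v)}\,dv\le Cs^2$ for all real $s$.

Normal errors of any positive variance qualify. Condition (N) implies that $\phi_n>0$ almost everywhere.

Let $p_{nt}$ be the probability that a given strategy is read at date $t$. It is $\varepsilon_{nt}/|S_n|$ for an experimenter and 1 for an observer. Put $M_n(t)=\sum_{s\le t}p_{ns}$. The ratio $\gamma_{nt}=p_{nt}/M_n(t)$ measures the speed at which $n$'s averages respond to new information. We assume:

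**(S)** For each $n$, $\gamma_{nt}/\gamma_{1t}$ converges to a limit $\beta_n\in(0,\infty)$.

This holds if all players experiment with $\varepsilon_{nt}=c_n\varepsilon_t$, however irregular $\varepsilon_t$ may be. It also holds for any mixture of observers and experimenters with $\varepsilon_{nt}=c_nt^{-\alpha_n}$, where $0<\alpha_n<1$.

The score of a strategy at date $t$ is the average of its earlier readings, or zero if there are none. A player may also add to each score a perturbation that is independent of the draws and errors and bounded by a constant times $M_n(t)^{-1/2}$, in the manner of Hannan (1957). No such perturbation is required. The intended strategy maximizes the score, with ties broken by a fixed ranking.

**THEOREM 4.** *Assume* (A1)–(A3), (N), *and* (S). *With probability one there is a strict Nash equilibrium $x^*$ such that $x(t)=x^*$ for all sufficiently large $t$. Each strict equilibrium is the limit with positive probability.*

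If the players know their payoffs and see one another's play, the experiments alone supply enough randomness. In *fictitious play with experiments*, $x_n(t)$ maximizes the average of $\pi_n(\cdot,y_{-n}(s))$ over $s<t$, with ties broken by a fixed ranking. Each player independently replaces $x_n(t)$ by a uniformly drawn strategy with probability $\varepsilon_t$.

**THEOREM 5.** *Assume* (A1)–(A3), *$\varepsilon_t\to0$, and $\sum_t\varepsilon_t=\infty$. Under fictitious play with experiments, from any initial profile, $x(t)$ is almost surely constant at a strict Nash equilibrium from some date on.*

Both proofs are in the Appendix.

## 3. Applications

In the first three examples the strategy sets are finite, and we exclude the parameter values that violate (A3).

**EXAMPLE 1: SEARCH AND ADOPTION.** In a game in the spirit of Diamond (1982), let
$$\pi_n(x)=x_nf_n\Big(\sum_{l\ne n}w_{nl}x_l\Big)-C_n(x_n),$$
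with positive weights, strictly increasing $f_n$, and arbitrary costs. The weights need not be symmetric. Condition (A1) holds and (A2) is vacuous. Universal minimum effort and universal maximum effort can both be equilibria, so that the Milgrom–Roberts bounds contain every profile. Under the hypotheses of either theorem, the players nevertheless settle at one equilibrium.

The same holds if $x_n$ is a set of technologies and $\pi_n(x)=v_n(x_n)+|x_n|\sum_{l\ne n}w_{nl}|x_l|$, where $v_n$ is strictly supermodular.

**EXAMPLE 2: COURNOT DUOPOLY.** Let $\pi_n=x_nP(x_1+x_2)-C_n(x_n)$, where $P'+x_nP''<0$ over the relevant range. Reversing one firm's order gives (A1). Costs are unrestricted, so fixed costs and increasing returns may create many equilibria. Theorem 4 applies to firms that see only noisy reports of their own profits.

**EXAMPLE 3: DIFFERENTIATED BERTRAND OLIGOPOLY.** Let $\pi_n=(x_n-c_n)[d_n(x_n)+b_n(x_{-n})]$, with $b_n$ strictly increasing. Then (A1) holds for any number of firms and any own-price terms $d_n$. No concavity or dominant diagonal is needed.

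**EXAMPLE 4: ALTERNATING SPEEDS.** Condition (S) cannot be omitted. Place four experimenters on a circle, with strategies 0 and 1 and unperturbed scores. Strategy 0 pays zero, and strategy 1 pays
$$x_{n-1}-\tfrac12+\tfrac1{10}\sum_{l\ne n}x_l.$$
Conditions (A1)–(A3) hold, and the best reply is to copy one's predecessor. Let everyone experiment at the first two dates. With some probability $p>0$, the intended profile is then $(1,1,0,0)$.

Divide the remaining dates into epochs $j=1,2,\ldots$. Players 1 and 3 experiment with probability $1/j$ in odd epochs, and players 2 and 4 do so in even epochs. Give epoch $j$ length at least $j$. Make it so long that, if the other pair does not experiment, the experimenting pair ends it by copying predecessors except with probability $p2^{-j-2}$. This is possible by the law of large numbers. Give the other pair positive experimentation probabilities that total less than $p2^{-j-2}$ over the epoch.

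With probability at least $p/2$, the profiles at the ends of epochs run forever through $(0,1,1,0)$, $(0,0,1,1)$, $(1,0,0,1)$, and $(1,1,0,0)$.

## 4. Discussion

Milgrom and Roberts used complementarities to make the extreme strategies squeeze play from outside. With many equilibria, complementarities play a second role: they make persistent movement fragile. Slightly more optimistic players begin each rise earlier and end it later, and this strengthens their competitors' optimism. Theorem 3 makes that feedback quantitative for any method of approximate payoff averaging. In the models of Section 2, ordinary sampling variation is enough to set it off.

The results have limits. We have not proved Theorem 4 without payoff errors, or Theorem 5 without experiments. Condition (A1) requires every competitor to matter, however slightly, and so excludes sparse networks. Merely ordinal complementarities are not covered, nor are experimenters who also average the payoffs from their nonexperimental dates. Finally, we give no bound on the date at which play settles and no formula for the probabilities of the different equilibria.

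## Appendix: Proofs of Theorems 4 and 5

### Proof of Theorem 4

Take $R$ from Theorem 3, and apply that theorem with
$$\kappa_1=\kappa/4,\qquad w_1=\beta_-e^{-\beta_+(R+3)},\qquad\Lambda=4/(\kappa_1w_1).$$
Reversing all the orders preserves (A1)–(A3), and we choose constants that serve for both orientations. We shall later fix a large number $K$ and then a large integer $k$. Unspecified constants $C$ depend on neither. We regard the optional perturbations as drawn before play begins.

*Step 1: The clock and the errors.* Let $\tau_t=\log M_1(t)$, and let date $t\ge2$ occupy $[\tau_{t-1},\tau_t)$. Write $M_n[u]$ for the function with $M_n[\tau_t]=M_n(t)$ whose logarithm is linear between these points. Let $\beta_n(u)$ be the slope of that logarithm. Let $\pi_n^u(a,z)$ be the expected payoff of $a$ at the current date when the others intend $z$. Then $\pi^u\to\pi$, and $\beta_n(u)\to\beta_n$ by (S).

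Let $T_j$ be the first $\tau_t\ge j(L+1)$, and call $[T_j,T_{j+1}]$ *window $j$*. Late windows have length between $L$ and $L+2$ and are $\omega$-stationary.

Writing $\pi_n^s$ for the expected payoff at date $s$, the formula
$$q_n(\tau_t)=M_n(t)^{-1}\sum_{s\le t}p_{ns}\pi_n^s(\cdot,x_{-n}(s))$$
defines a solution of (2). Through date $t$, strategy $a$ has $M_n(t)+V_n(a,t)$ readings, with sum $M_n(t)q_n(\tau_t)(a)+W_n(a,t)$. Here $V_n$ and $W_n$ are martingales with variances at most $CM_n(t)$. Suppressing arguments, the average reading differs from $q_n$ by
$$(W_n-q_nV_n)/(M_n+V_n).$$
Let $Y_{nj}$ be the maximum of $|V_n|+|W_n|$ over strategies and over dates through window $j$. For a suitable $C$, set
$$\eta_{nj}=C\big(M_n[T_j]^{-1/2}+Y_{nj}/M_n[T_j]\big).$$
Whenever $\eta_{nj}\le1$, player $n$ is $\eta_{nj}$-accurate on window $j$, and $|M_n/(M_n+V_n)-1|\le\eta_{nj}$ there. The first term in $\eta_{nj}$ covers the perturbations and the movement of $q_n$ within a date. Doob's inequality gives
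$$E\eta_{nj}^2\le C/M_n[T_j]. \tag{4}$$
These bounds are summable in $j$, so $\eta_{nj}\to0$ almost surely. The path is therefore consistent with payoff averaging. Its scores are eventually supermodular, because $q_n$ is an average of functions satisfying (A2).

*Step 2: Where to intervene.* Suppose that play fails to settle with positive probability. Put
$$Z=\liminf_{T\to\infty}\frac1T\int^Tr(x(u))\,du,\qquad c_*=\frac{\Lambda m_0}{L+2}.$$
There is an event $A$ of positive probability on which play does not settle and $Z$ lies in a fixed interval of length less than $c_*$. By Lemma 2, play on $A$ is almost surely restless from some time on.

Let $\theta=e^{-\beta_+(L+2)}$, and choose $\mu\in(0,1)$ with $4^{1-\mu}\theta^\mu\ge2$. Choose $C_1$ so that $k+3+\log_2M_n[T_k]\le C_1k$ for all $n$ and all large $k$.

In each window $j$, list the players in increasing order of $M_n[T_j]$. Let $E_i$ be the random set of windows in which the player in position $i$ changes its intended strategy. On $A$, every late window belongs to some $E_i$. Let $i$ be the first position for which
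$$\limsup_{J\to\infty}\frac1J\sum_{j\le J}P(A\cap\{j\in E_i\})>0.$$
Call a window *bad* if it belongs to $E_{i'}$ for some $i'<i$. Call $k$ *crowded* if, for some $j\in[k+2,C_1k]$, more than a fraction $\mu$ of the windows $k+2,\ldots,j$ are bad.

The number of crowded $k\le J$ is at most $1/\mu$ times the number of bad windows up to $C_1J$. To see this, select the witnessing intervals from left to right, each time starting at the first uncovered point $k+2$ with $k$ crowded. The selected intervals are disjoint and cover all such points.

By the choice of $i$, the expectation of this count on $A$ is $o(J)$. Hence there are $\alpha>0$ and infinitely many deterministic $k$ with
$$P(A\cap\{k\in E_i,\ k\text{ not crowded}\})\ge2\alpha. \tag{5}$$
Take such a $k$. Let $n^*$ be the player in position $i$ in window $k$, and put
$$M=M_{n^*}[T_k],\qquad\sigma=K/\sqrt M.$$
We take $k$ large enough that $\sigma$ is small. The $i$th smallest of the numbers $M_n[T_j]$ increases with $j$. Consequently, any player who changes strategy in a window $j\ge k$ that is not bad has $M_n[T_j]\ge M$.

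Let $h=c_2\sigma$, where the constant $c_2$ is specified in Step 5. On the event in (5), let $v$ be the first time in window $k$ at which $n^*$ changes strategy, say from $a^-$ to $a^+$. No strategy is both $\ge a^-\vee a^+$ and $\le a^-\wedge a^+$. Thus one of these two inequalities fails for $x_{n^*}$ during at least half of $[v,v+h]$. Reversing all orders if necessary, we obtain a subevent $A_0$ of probability at least $\alpha$ on which
$$x_{n^*}(u)\not\ge a^-\vee a^+\quad\text{on at least half of }[v,v+h]. \tag{6}$$
We retain the original definition of $Z$.

*Step 3: A second process.* Construct $\hat x$ using the same draws, perturbations, and errors, except that some errors are shifted as follows.

Beginning in window $k-2$, *prime* each player $n$. List its strategies in decreasing order of $r_n$. Wait for a reading of the first, then for a reading of the second at a later date, and so on. At each of these selected readings, make the second process's reading of $a$ exceed the first's by $Kr_n(a)$. At all other readings before the list is exhausted, make the two readings equal. Stop priming at $T_{k-1}$ if it is still incomplete.

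During window $k-1$, add $\sigma r_{n^*}(a)$ to the error in every reading of $a$ by $n^*$. Make no other shifts.

Each shift is determined by the past and the current experimentation draws, and does not depend on the current errors. Priming takes at most $|S_n|^2$ readings in expectation, with shifts of size at most $CK$. The second set of shifts has expected sum of squares at most $C\sigma^2M=CK^2$. Let $P$ and $\hat P$ be the laws of the original and modified random inputs. By (N) and the chain rule, the relative entropy of $\hat P$ with respect to $P$ is at most $CK^2$. The elementary entropy inequality gives, for any event $E$ with $0<P(E)<1$,
$$\hat P(E)\le\frac{CK^2+\log2}{\log(1/P(E))}.$$

There are events $A_k$, determined before $T_{k-2}$, with $P(A\triangle A_k)\to0$. For fixed $K$, therefore, $\hat P(A\triangle A_k)\to0$ too. The two processes agree about $A_k$. Hence
$$P(\text{the first process is in }A\text{ and the second is not})\to0 \tag{7}$$
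as $k\to\infty$.

In the original process, ties among a player's scores have probability zero once all its strategies have been read. Indeed, given the draws and perturbations, a score difference is a variable with a density plus a quantity taking finitely many values. Since $\hat P\ll P$, the same is true of the second process.

From $T_k$ on, define $\hat q_n$ as in Step 1, but add the total shift in each strategy's readings to the sum before dividing by $M_n$. This solves the differential equation in (2). Enlarge $Y_{nj}$ to include the corresponding martingale $\hat W_n$, which excludes the shifts. Bound (4) continues to hold with a constant independent of $K$ and $k$.

Fix a small constant $\bar\eta\le c_1m_0$. Outside an event of probability $C/K+o(1)$, as $k\to\infty$ for fixed $K$, the following hold:

(a) Priming is completed. From window $k-2$ on, every $\eta_{nj}\le\bar\eta$ and the first process has supermodular scores. From window $k$ on, $\|\hat q_n\|\le B$, and the first process is restless if it is in $A$.

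(b) Whenever $j\ge k$ and $M_n[T_j]\ge M$, we have $\eta_{nj}\le2^{j-k}\sigma/\sqrt K$.

For the bounds on $\eta_{nj}$, use (4) and Chebyshev's inequality. Priming is completed with probability tending to one because the number of readings in window $k-2$ tends to infinity in probability. The bound on $\hat q_n$ holds because the expected total absolute shift is $o(M_n[T_k])$. In particular, on this event $\eta_{nj}$ bounds the inaccuracy of both processes for $j\ge k$.

*Step 4: The processes remain ordered.* Fix $n$ and $a<b$. Let $\Delta_t(a)$ be the difference between the two readings of $a$ at date $t$, or zero if $a$ is not read. Set
$$X_t=\Delta_t(b)-\Delta_t(a)-\bar\eta\,(|\Delta_t(a)|+|\Delta_t(b)|).$$
The sample counts are the same in both processes. Thus, on (a),
$$M_n(t)\big[(\hat Q_n-Q_n)(\tau_t)(b)-(\hat Q_n-Q_n)(\tau_t)(a)\big]\ge\sum_{s\le t}X_s. \tag{8}$$
Priming reaches $b$ before $a$. For small $\bar\eta$, the sum in (8) is therefore nonnegative during priming and at least $K/2$ at its completion.

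After priming, let $d_{nt}=\mathbf 1\{\hat x_{-n}(t)\ne x_{-n}(t)\}+\sigma_{nt}$. Here $\sigma_{nt}=\sigma$ for $n^*$ in window $k-1$, and $\sigma_{nt}=0$ otherwise. Condition on a past for which $x(t)\le\hat x(t)$. Player $n$'s sampling is independent of the others' experiments. So (1) gives, for small $\bar\eta$,
$$EX_t\ge\tfrac12\kappa p_{nt}d_{nt},\qquad EX_t^2\le Cp_{nt}d_{nt},\qquad|X_t|\le C.$$
The point is that variance accumulates only when positive drift does. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, there is a constant $\nu>0$ such that
$$\exp\Big(-\nu\sum_s(X_s-\kappa_1p_{ns}d_{ns})\Big)$$
is a supermartingale. The sum starts after priming and stops just before the first date at which $x\le\hat x$ fails. By the maximal inequality, it always exceeds $-K/4$, except with probability $e^{-\nu K/4}$. Discard these exceptional events for all $n$ and $a<b$.

The right side of (8) is now nonnegative up to any first failure of the order, so Lemma 1 rules out such a failure. Thus $x\le\hat x$ forever. Moreover, for $\tau_t\ge T_{k-1}$,
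$$\operatorname{mar}(\hat Q_n(\tau_t)-Q_n(\tau_t))\ge G_n(\tau_t):=\frac{\kappa_1}{M_n(t)}\sum_sp_{ns}d_{ns}, \tag{9}$$
where the sum runs from the start of window $k-1$ through date $t$.

*Step 5: A first disagreement.* From now on, work on $A_0$ with the exceptional events removed. The shifts in window $k-1$ and (9) give $n^*$ a margin of at least $c_3\sigma$ throughout windows $k$ and $k+1$, for a constant $c_3>0$. Take $c_2=c_3/(4C_0)$, where $C_0=4B\beta_+$.

Let $u\in[v,v+h]$, and let $u'$ be either $v$ or a time just before $v$. By (b) and (2),
$$\|Q_{n^*}(u)-Q_{n^*}(u')\|\le4\sigma/\sqrt K+C_0h.$$
For large $K$, it follows that $\operatorname{mar}(\hat Q_{n^*}(u)-Q_{n^*}(u'))>0$. Lemma 1 gives $\hat x_{n^*}(u)\ge a^-\vee a^+$.

By (6), the two choices of $n^*$ differ on measure at least $h/2$. This contributes to $G_n$ for every $n\ne n^*$, while $G_{n^*}$ still reflects the shifts. Writing $\Gamma_j=\min_nG_n(T_j)$, we obtain
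$$\Gamma_{k+2}\ge c_4\sigma$$
for a constant $c_4>0$.

*Step 6: Growth and contradiction.* In every window, $\Gamma_{j+1}\ge\theta\Gamma_j$. Let $m=\min\{\Gamma_j,m_0\}$. If all players who change strategy in window $j$ have $\eta_{nj}\le c_1m$, then Theorem 3 applies to the first $L$ units of that window. On the interval where it locates the disagreement, the density of $dM_n[u]/M_n[T_{j+1}]$ is at least $w_1$. Therefore
$$\Gamma_{j+1}\ge\kappa_1w_1\Lambda m=4m. \tag{10}$$

We claim that, for $k+2\le j\le C_1k$ and until $\Gamma_j$ first reaches $m_0$,
$$\Gamma_j\ge2^{j-k-2}c_4\sigma.$$
Suppose this holds for the preceding windows. In each of them that is not bad, (b) gives the accuracy required for (10), provided $K$ is large. So $\Gamma$ is multiplied by at least 4 in those windows and by at least $\theta$ in the others. Since $k$ is not crowded and $4^{1-\mu}\theta^\mu\ge2$, the claim follows by induction.

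For large $K$ we have $c_4\sigma\ge M^{-1/2}$. By the choice of $C_1$, $\Gamma_j$ reaches $m_0$ by window $C_1k$. From then on, (a) supplies the required accuracy for *all* players, with $m=m_0$. Thus $\Gamma_j\ge m_0$ forever, and the two paths differ on measure at least $\Lambda m_0$ in every later window.

The paths are ordered, and $r$ is integer-valued and strictly increasing. Their values of $Z$ therefore differ by at least $c_*$, so the second process is not in $A$. Taking first $K$ and then $k$ large, this happens with probability at least $\alpha/2$. That contradicts (7). Play therefore settles almost surely, and by Lemma 2 its limit is a strict equilibrium.

*Step 7: Every strict equilibrium can occur.* Fix one, $x^*$, and a late date $t$. Given the draws, the readings have an almost everywhere positive joint density. Hence, with positive probability, every count is within a factor of two of $M_n(t)$ and every average is within $\Delta/10$ of $\pi_n(a,x^*_{-n})$.

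Consider the later readings that would result if $x^*$ were always intended. Their expected bias tends to zero. The maximal inequality used in (4) shows that, if $t$ is large, with conditional probability close to one all later scores stay strictly within $\Delta/2$ of $\pi_n(a,x^*_{-n})$. On this event $x^*$ is indeed intended forever. ∎

### Proof of Theorem 5

Use the preceding notation with $M_n(t)=t$ and $\beta_n=1$. Scores are averages of supermodular functions. The martingale strong law shows that the path is consistent with payoff averaging. If play fails to settle with positive probability, define $A$ as in Step 2.

Put $t_j=e^{T_j}$ and $\mathcal E_j=\sum_{t\le t_j}\varepsilon_t$. Since $\mathcal E_j/t_j^2\to0$, there are arbitrarily large $k$ such that
$$\mathcal E_j/t_j^2\le s^2:=\mathcal E_k/t_k^2\qquad\text{for all }j\ge k.$$
Let $t'$ be the first date at which $\sum_{t\le t'}\varepsilon_t\ge\mathcal E_k/2$. In a second process, independently replace the strategy drawn in each experiment at dates $t'<t\le t_k$ by the player's greatest strategy, with probability $K/\sqrt{\mathcal E_k}$. The relative entropy per experiment is at most $CK^2/\mathcal E_k$, so the total is at most $CK^2$. Since $t'\to\infty$, (7) holds again.

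Suppose $y\le\hat y$ at all earlier dates. Each player's two score functions then either coincide or differ by a function with positive margin. Lemma 1 and the fixed tie-breaking rule give $x\le\hat x$, and hence $y\le\hat y$, at the next date. Thus the processes are always ordered.

For each player, the number of experiments actually altered is a sum of independent indicators with mean at least a positive constant times $K\sqrt{\mathcal E_k}$. Define
$$\Gamma_j=\min_n\operatorname{mar}(\hat Q_n(T_j)-Q_n(T_j)).$$
By (A1) and Chebyshev's inequality, $\Gamma_k\ge cKs$ with probability tending to one, for a constant $c>0$.

In each window $j\ge k$, start the solutions of (2) at the actual scores. The martingale increments have variance at most $C\varepsilon_t$. Thus all players are $\eta_j$-accurate in both processes, where
$$E\eta_j^2\le C(1+\mathcal E_{j+1})/t_j^2\le Cs^2.$$
The middle expression is summable in $j$. Outside probability $C/K+o(1)$, we therefore have
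$$\eta_j\le\min\{2^{j-k}\sqrt K\,s,\ c_1m_0\}\qquad\text{for all }j\ge k,$$
and the first process, if it is in $A$, is restless from window $k$ on.

Put $m=\min\{\Gamma_j,m_0\}$. If $\eta_j\le c_1m$, then Theorem 3, (1), and (2) give
$$\Gamma_{j+1}\ge\kappa w_1\Lambda m-4\eta_j\ge4m.$$
For large $K$, induction shows that this applies in every window $j\ge k$. So $\Gamma_j\ge m_0$ eventually, and the two values of $Z$ differ by at least $c_*$. This happens on a subevent of $A$ of probability at least $P(A)/2$, contradicting (7). ∎
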